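\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\A}{\mathcal A}
\newcommand{\fareast}{\texttt{FAREAST}}
\newcommand{\stst}{$(\texttt{ST})^2$}
\newcommand{\scout}{\texttt{Scout}}
\newcommand{\bg}{\bar\gamma}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}

\title{Finding All $\epsilon$-Good Arms: A Short Proof by Counting Rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mason, Jain, Tripathy and Nowak proved an instance-dependent bound on the number
of samples needed to find all $\epsilon$-good arms of a stochastic bandit. Their
proof is a twelve-step analysis of two coupled filters, one of which calls Median
Elimination. We give a short proof of their bound that needs neither elimination
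nor the identification of a near-best arm. A greedy rule with a fixed bonus
certifies a lower bound on the best mean, and the rest is a count of three kinds
of rounds. The only concentration tool is the probability that a random walk
crosses a line. One argument covers the additive and multiplicative problems,
with or without slack, and it improves the moderate confidence term. We also
verify the improved bound for the original algorithm, \fareast.
\end{abstract}

\section{Introduction}

Given arms with means $\mu_1\ge\dots\ge\mu_n$, the \textsc{all}-$\epsilon$
problem asks for every arm whose mean reaches $\mu_1-\epsilon$ (the additive
case) or $(1-\epsilon)\mu_1$ (the multiplicative case). It was introduced by
Mason, Jain, Tripathy and Nowak~\cite{MJTN}. Their main theorem is the sample
complexity guarantee of the algorithm \fareast: Theorem~4.2 of~\cite{MJTN},
stated in full as Theorems~E.1 and~E.2. The purpose of this paper is to prove
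that guarantee more simply.

\textbf{The two sides of the threshold.}
To accept an arm one needs an upper bound on $\mu_1$, which is a statement about
all arms. To reject an arm one needs a lower bound on $\mu_1$, which should be
cheaper. The difficulty of the theorem is to obtain this lower bound, to accuracy
$w$, from about $(n+\log(1/\delta))/w^2$ samples rather than
$n\log(1/\delta)/w^2$. \fareast{} does so by finding a near-best arm and
comparing the undecided arms with it. We observe that no such arm has to be
found. Add $1/w$ to the total reward of every arm and always pull the arm with
the best resulting average. The lowest average ever selected, less $2w$, is a
lower bound of the required quality.

\subsection{Problem Statement and Notation}

There are $n\ge2$ arms, indexed in the analysis by decreasing mean. Rewards are
independent, and a reward $X$ of arm $i$ satisfies
$\E e^{\lambda(X-\mu_i)}\le e^{\lambda^2/2}$ for all real $\lambda$. Fix
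$\epsilon>0$, a slack $\gamma\ge0$ and $\delta\in(0,1/2]$.

\begin{definition}[$\epsilon$-good arms]
Put $f_\epsilon(y)=y-\epsilon$ in the additive case. Put
$f_\epsilon(y)=(1-\epsilon)y$ in the multiplicative case, where we assume
$\mu_1\ge0$. The arms in $G_\epsilon=\{i:\mu_i\ge f_\epsilon(\mu_1)\}$ are
\emph{good} and the others are \emph{bad}. An answer $\widehat G$ is
\emph{correct} if $G_\epsilon\subset\widehat G\subset G_{\epsilon+\gamma}$.
\end{definition}

\textbf{Notation:}
Let $\theta=f_\epsilon(\mu_1)$ be the threshold, and let
$\bg=\theta-f_{\epsilon+\gamma}(\mu_1)$, which equals $\gamma$ or $\gamma\mu_1$.
Set
\[
\Delta_i=\mu_1-\mu_i,\qquad g_i=|\mu_i-\theta|,\qquad
\alpha=\min_{i\in G_\epsilon}g_i,\qquad \beta=\min_{i\notin G_\epsilon}g_i,
\]
with $\beta=\infty$ if no arm is bad. The total number of samples is $T$. We
write $\vee$ and $\wedge$ for maximum and minimum, and $\lesssim$ for inequality
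up to a universal constant. The cost of estimating one mean to accuracy $x$ is
measured by
\[
H(x)=\Big(1+\frac1{x^2}\Big)\log\Big(\frac n\delta\log_2\Big(2+\frac1x\Big)\Big),
\qquad H(0)=\infty,\quad H(\infty)=\log\frac n\delta .
\]
We use freely that $H$ is decreasing and that $H(x/2)\le8H(x)$.

\subsection{Contributions and Summary of Main Results}

\begin{itemize}
\item Our main contribution is a short proof of the guarantee of~\cite{MJTN}, by
means of a simpler algorithm (Theorem~\ref{thm:main}). The whole proof is
Appendix~\ref{app:main} together with the elementary Lemmas~\ref{lem:line}
and~\ref{lem:geo}. It also reduces the moderate confidence term
$\sum_{i\notin G_\epsilon}n/g_i^2$ to its largest summand, $n/\beta^2$.
\item We add two complements, neither of which is used in that proof. The same
bounds hold for \fareast{} itself (Theorem~\ref{thm:fareast}), and the
accompanying lower bound has a direct proof (Theorem~\ref{thm:lower}).
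\end{itemize}

\textbf{What becomes simpler.}
The proof in~\cite{MJTN} relies on Median Elimination and on an anytime law of
the iterated logarithm. It balances the random budgets of two filters, splits the
run at the random round in which the last good arm is found, and needs a separate
analysis of the elimination algorithm \texttt{EAST}. All of this is done once for
each of the two cases. Appendix~\ref{app:main} uses none of these ingredients.
Every round costs three pulls. In a given round, either the upper bound on
$\mu_1$ is loose, or the lower bound is loose, or the undecided arm being pulled
has a wide confidence interval. Each kind of round is counted in a few lines.

\subsection{Connections to Prior Bandit Work}

\textbf{All $\epsilon$-good arms.}
Our stopping rule and two of our three pulls come from the algorithm \stst{}
of~\cite{MJTN}, which builds on UCB~\cite{ACF} and LUCB~\cite{KTAS}. From
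\fareast{} we keep the idea, with roots in~\cite{MT}, of repeating at finer and
finer scales a search that succeeds with constant probability. Al Marjani,
Koc\'ak and Garivier~\cite{AKG} find the exact complexity for Gaussian arms as
$\delta\to0$. Their upper bound is asymptotic, so it does not give the theorem
considered here. Extensions to structured models appear in~\cite{MCM,LMHZ}, and
the bound of~\cite{MCM} specializes to the complexity of \stst. We know of no
proof of the \fareast{} bound other than the original.

\textbf{Bounding an extreme mean.}
Kaufmann, Koolen and Garivier~\cite{KKG} showed that the two sides of an extreme
mean require different sampling rules, and they pooled samples across arms to
bound the easier side. Our subroutine is a pooling argument in this spirit, and
its ingredients have precedents. Bonuses inversely proportional to the number of
pulls are used in~\cite{SZZ}. Greedy rules are studied through crossing
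probabilities in~\cite{BHJK}. The running minimum of the best arm's index drives
the analysis of MOSS~\cite{AB}, and independent per-arm deviations are summed to
avoid a union bound in~\cite{JMNB}.

\textbf{Moderate confidence lower bounds.}
Both~\cite{MJTN} and the more general result of~\cite{AKG} use the
Simulator~\cite{SJR}. Our proof keeps its idea of stopping once one of two arms
has been pulled often, and combines it with a symmetry argument as in~\cite{GMS}.

\section{Lower Bound}

We first recall which terms an upper bound should contain. Call an algorithm
$\delta$-PAC if it returns an incorrect answer with probability at most $\delta$
on every instance with unit-variance Gaussian arms.

\begin{theorem}\label{thm:lower}
Consider the additive case with $\gamma=0$, $\delta\le1/16$ and unit-variance
Gaussian arms such that $\beta<\epsilon\wedge\Delta_2$. If the arms are labeled
uniformly at random, every $\delta$-PAC algorithm has
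\[
\E[T]\gtrsim\log\Big(\frac1{2.4\delta}\Big)\sum_{i=1}^n
\max\Big\{\frac1{g_i^2},\frac1{(\Delta_i+\alpha)^2}\Big\}
+\sum_{i=1}^n\frac1{(\Delta_i+\beta)^2}.
\]
\end{theorem}

This contains Theorem~4.1 of~\cite{MJTN}, and is proved in
Appendix~\ref{app:lower}. The three terms are the costs of placing each arm
relative to $\theta$, of bounding $\mu_1$ from above to accuracy $\alpha$, and of
bounding it from below to accuracy $\beta$. They correspond to our three kinds of
rounds. The last one is not multiplied by $\log(1/\delta)$.

\section{An Optimism Algorithm with a Scout}

The subroutine that bounds $\mu_1$ from below is the following.

\begin{center}\fbox{\parbox{0.94\linewidth}{
$\scout(w,\eta)$. Give an arm the index $(S+1/w)/k$ when it has produced $k$
rewards with sum $S$ in this call, and the index $+\infty$ when $k=0$. Put
$K=\lceil(2n+\log(1/\eta))/w^2\rceil$ and make $n+K$ pulls, each of an arm with
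the largest index. Let $V$ be the smallest index that any arm had at a moment
when it was selected. Return $Y=V-2w$.
}}\end{center}

\begin{lemma}\label{lem:scout}
For $w>0$ and $\eta\in(0,1)$, we have $\P(Y>\mu_1)\le\eta$ and
$\P(Y<\mu_1-3w)\le e^{-2}$.
\end{lemma}

The main algorithm keeps an interval $[l_i,u_i]$ for each arm, built from the
pulls made outside \scout. For $r\ge1$ let
$m_r=\lceil2\cdot4^r\log(8nr^2/\delta)\rceil$. While the number of such pulls of
arm $i$ lies in $[m_r,m_{r+1})$, its interval has radius $2^{-r}$ and is centered
at the average of the first $m_r$ rewards.

\begin{center}\fbox{\parbox{0.94\linewidth}{
\textbf{Algorithm 1.} Pull each arm $m_1$ times, then repeat the following round.
\begin{enumerate}
\item Let $U=\max_ju_j$. Let $L$ be the largest of $l_1,\dots,l_n$ and the values
returned by \scout{} so far.
\item Call arm $i$ \emph{known} if $l_i>f_{\epsilon+\gamma}(U)$ or
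$u_i<f_\epsilon(L)$. If every arm is known, stop and return
$\{i:l_i>f_{\epsilon+\gamma}(U)\}$.
\item Pull an arm $j$ with $u_j=U$, and pull any arm that was not known in
line~2. Make the next pull in the sequence of calls
$\scout(2^{-r},\delta/(4r^2))$, $r=1,2,\dots$
\end{enumerate}
}}\end{center}

\subsection{Theoretical guarantees}

We assume $\alpha\vee\bg>0$, since otherwise both bounds below are infinite, as
are those of~\cite{MJTN}.

\begin{theorem}[Main theorem, additive and multiplicative cases]\label{thm:main}
In the multiplicative case assume $\epsilon+\gamma\le1$. There is an event $E$
with $\P(E)\ge1-\delta$ on which Algorithm~1 stops, returns a correct answer, and
satisfies
\begin{equation}\label{eq:hp}
T\lesssim\sum_{i=1}^n\min\Big\{\max\{H(g_i),H(\Delta_i+\alpha),H(\Delta_i+\beta)\},\ H(\bg)\Big\}.
\end{equation}
Moreover,
\begin{equation}\label{eq:exp}
\E[\mathbf 1_ET]\lesssim\sum_{i=1}^n\max\{H(g_i),H(\Delta_i+\alpha)\}+\frac n{\beta^2}.
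\end{equation}
\end{theorem}

\textbf{Comparison with the original statement.}
The body of~\cite{MJTN} suppresses iterated logarithms. The full statements,
Theorems~E.1 and~E.2, use $x^{-2}\log(\frac n\delta\log_2\frac n{\delta x^2})$ in
place of $H(x)$. (The inner logarithm must be read as at least $1$ for this to
make sense at large gaps.) They also assume that the gaps and the slack are
bounded by absolute constants. For bounded $x$ their function is $\gtrsim H(x)$,
because $\log_2(2+1/x)\le2(1\vee\log_2\frac n{\delta x^2})$. For a bad arm we
have $g_i\le\Delta_i$, so its summand in~\eqref{eq:exp} is $H(g_i)$. Also
$n/\beta^2\le\sum_{i\notin G_\epsilon}n/g_i^2$. Hence \eqref{eq:hp}
and~\eqref{eq:exp} imply both bounds of Theorem~E.1.

Theorem~E.2 assumes $\epsilon\le1/2$ and $\gamma<1$, so its extra factors
$1-\epsilon$ and $1-\epsilon+\gamma$ lie in $[1/2,2]$ and affect only constants.
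If $\epsilon+\gamma>1$, run Algorithm~1 with slack $\gamma/2$.

The theorem of~\cite{MJTN} names a particular algorithm, so we also record the
following.

\begin{theorem}\label{thm:fareast}
In the multiplicative case assume $\epsilon\le1/2$ and $\gamma<1$. Then the
conclusions of Theorem~\ref{thm:main} hold for \fareast.
\end{theorem}

Its proof, in Appendix~\ref{app:fareast}, is a condensed form of the argument
of~\cite{MJTN} and uses none of their lemmas.

\begin{thebibliography}{99}\small
\bibitem{MJTN} B.~Mason, L.~Jain, A.~Tripathy and R.~Nowak. Finding all $\epsilon$-good arms in stochastic bandits. \emph{NeurIPS}, 2020. arXiv:2006.08850.
\bibitem{ACF} P.~Auer, N.~Cesa-Bianchi and P.~Fischer. Finite-time analysis of the multiarmed bandit problem. \emph{Machine Learning}, 47, 2002.
\bibitem{KTAS} S.~Kalyanakrishnan, A.~Tewari, P.~Auer and P.~Stone. PAC subset selection in stochastic multi-armed bandits. \emph{ICML}, 2012.
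\bibitem{MT} S.~Mannor and J.~Tsitsiklis. The sample complexity of exploration in the multi-armed bandit problem. \emph{JMLR}, 5, 2004.
\bibitem{AKG} A.~Al Marjani, T.~Koc\'ak and A.~Garivier. On the complexity of all $\varepsilon$-best arms identification. \emph{ECML PKDD}, 2022. arXiv:2202.06280.
\bibitem{MCM} B.~Mason, R.~Camilleri, S.~Mukherjee, K.~Jamieson, R.~Nowak and L.~Jain. Nearly optimal algorithms for level set estimation. arXiv:2111.01768.
\bibitem{LMHZ} Z.~Li, T.~Ma, C.~Hua and R.~Zhu. Identifying all $\epsilon$-best arms in (misspecified) linear bandits. arXiv:2510.00073.
\bibitem{KKG} E.~Kaufmann, W.~Koolen and A.~Garivier. Sequential test for the lowest mean: from Thompson to Murphy sampling. \emph{NeurIPS}, 2018. arXiv:1806.00973.
\bibitem{SZZ} D.~Simchi-Levi, Z.~Zheng and F.~Zhu. A simple and optimal policy design with safety against heavy-tailed risk for stochastic bandits. arXiv:2206.02969.
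\bibitem{BHJK} M.~Bayati, N.~Hamidi, R.~Johari and K.~Khosravi. The unreasonable effectiveness of greedy algorithms in multi-armed bandit with many arms. arXiv:2002.10121.
\bibitem{AB} J.-Y.~Audibert and S.~Bubeck. Minimax policies for adversarial and stochastic bandits. \emph{COLT}, 2009.
\bibitem{JMNB} K.~Jamieson, M.~Malloy, R.~Nowak and S.~Bubeck. lil'UCB: an optimal exploration algorithm for multi-armed bandits. \emph{COLT}, 2014.
\bibitem{SJR} M.~Simchowitz, K.~Jamieson and B.~Recht. The Simulator: understanding adaptive sampling in the moderate-confidence regime. \emph{COLT}, 2017.
\bibitem{GMS} A.~Garivier, P.~M\'enard and G.~Stoltz. Explore first, exploit next: the true shape of regret in bandit problems. \emph{Mathematics of Operations Research}, 44, 2019.
\bibitem{EMM} E.~Even-Dar, S.~Mannor and Y.~Mansour. PAC bounds for multi-armed bandit and Markov decision processes. \emph{COLT}, 2002.
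\bibitem{KCG} E.~Kaufmann, O.~Capp\'e and A.~Garivier. On the complexity of best-arm identification in multi-armed bandit models. \emph{JMLR}, 17, 2016.
\end{thebibliography}

\appendix

\section{Proof of the Main Theorem}\label{app:main}

Give each arm an infinite reward sequence for its intervals and another for each
call of \scout, all independent. The outputs $Y_1,Y_2,\dots$ of the calls are
then independent, and are defined whether or not the algorithm reaches them.

\subsection{Proof of Lemma~\ref{lem:scout}}

Let $S_j(k)$ be the sum of the first $k$ rewards of arm $j$ in this call. By
Lemma~\ref{lem:line} with $z=1/w$, with probability at least $1-e^{-2}$ we have
$S_1(k)+1/w\ge k(\mu_1-w)$ for all $k$. In that case the largest index never
drops below $\mu_1-w$. Thus $V\ge\mu_1-w$ and $Y\ge\mu_1-3w$.

For the other direction, let $Z_j=\sup_{k\ge0}\{S_j(k)-k(\mu_j+w)\}\ge0$. These
variables are independent, and $\P(Z_j>z)\le e^{-2wz}$ by Lemma~\ref{lem:line}.
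Hence $\E e^{wZ_j}\le1+\int_0^\infty we^{-wz}\,dz=2$. By Markov's inequality,
with probability at least $1-\eta$,
\[
w\sum_jZ_j\le n+\log(1/\eta).
\]
Every arm is pulled at least once. Let $k_j$ be the number of rewards of arm $j$
just before its last pull, so that $\sum_jk_j=K$. Its index at that moment was at
least $V$, so
\[
k_jV\le S_j(k_j)+1/w\le k_j(\mu_1+w)+Z_j+1/w ,
\]
which also holds if $k_j=0$. Summing over $j$ gives
$K(V-\mu_1-w)\le(2n+\log(1/\eta))/w\le Kw$. That is, $Y\le\mu_1$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

\subsubsection*{Step 0: Correctness}

Let $E$ be the event that, for all $r$ and $i$, we have $Y_r\le\mu_1$ and the
$r$th interval of arm $i$ contains $\mu_i$. By Lemmas~\ref{lem:scout}
and~\ref{lem:line},
\[
\P(E^c)\le\sum_{r\ge1}\Big(\frac\delta{4r^2}+n\cdot\frac\delta{4nr^2}\Big)<\delta .
\]
On $E$ we always have $L\le\mu_1\le U$. The functions $f_\epsilon$ and
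$f_{\epsilon+\gamma}$ are nondecreasing and $1$-Lipschitz. So if the algorithm
stops, every returned arm has $\mu_i\ge l_i>f_{\epsilon+\gamma}(\mu_1)$, and
every other arm has $\mu_i\le u_i<f_\epsilon(\mu_1)$. The answer is correct.

The first $nm_1\lesssim nH(\infty)$ pulls are absorbed in both bounds, so it
remains to count the rounds that reach line~3. All quantities are evaluated at
the start of a round. Write $d_i=u_i-l_i$. If $d_i=2^{1-r}\ge x$, then arm $i$
has had fewer than $m_{r+1}\lesssim H(x)$ pulls outside \scout. Therefore
\begin{equation}\label{eq:count}
\text{arm $i$ is pulled outside \scout{} in $O(H(x))$ rounds with $d_i\ge x$.}
\end{equation}

\subsubsection*{Step 1: Rounds in which $U$ and $L$ are far apart}

\textbf{Claim.} On $E$, the number of rounds with $U-L>x$ is
$\lesssim\sum_jH(\Delta_j+x)$.

\noindent\textbf{Proof.} The first arm $j$ pulled in such a round has
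$u_j=U\ge\mu_1$ and $l_j\le L\wedge\mu_j$. Thus
$d_j\ge x\vee\Delta_j\ge(\Delta_j+x)/2$, and \eqref{eq:count} applies. \qed

\subsubsection*{Step 2: Rounds in which $L$ is too low}

\textbf{Claim.} The expected number of rounds with $L<\mu_1-x$ is
$\lesssim n(1+x^{-2})+H(x)$.

\noindent\textbf{Proof.} Say that call $r$ succeeds if
$Y_r\ge\mu_1-3\cdot2^{-r}$. This has probability at least $1-e^{-2}$ by
Lemma~\ref{lem:scout}. After a successful call with $2^{-r}\le x/4$, we have
$L\ge\mu_1-x$ forever. Call $r$ lasts $O(4^r(n+\log(nr/\delta)))$ rounds, so
Lemma~\ref{lem:geo} gives the claim. \qed

\subsubsection*{Step 3: The remaining rounds}

\textbf{Claim.} On $E$, if $U\le\mu_1+a$ and $L\ge\mu_1-b$, then every unknown
arm $i$ has
\begin{equation}\label{eq:wide}
d_i\ge\max\{\mu_i-\theta+\bg-a,\ \theta-\mu_i-b\}.
\end{equation}
\textbf{Proof.} We have $l_i\le f_{\epsilon+\gamma}(U)\le\theta-\bg+a$ and
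$u_i\ge f_\epsilon(L)\ge\theta-b$, while $l_i\le\mu_i\le u_i$. \qed

\subsubsection*{Step 4: Adding up}

For \eqref{eq:exp}, take $a=\alpha/2$ and $b=\beta/2$, and work on $E$. Rounds
with $U>\mu_1+a$ have $U-L>a$ and are counted by Step~1. Rounds with $L<\mu_1-b$
are counted by Step~2, and there are none if $\beta=\infty$. In every other
round, \eqref{eq:wide} shows that the unknown arm pulled has $d_i\ge g_i/2$. By
\eqref{eq:count},
\[
\E[\mathbf 1_ET]\lesssim\sum_iH(\Delta_i+\alpha)
+\big[n(1+\beta^{-2})+H(\beta)\big]+\sum_iH(g_i).
\]
The last sum absorbs $n+H(\beta)$, which proves \eqref{eq:exp}.

For \eqref{eq:hp}, put $\omega=\bg\vee(\alpha\wedge\beta)>0$ and take
$a=b=\omega/4$. Rounds with $U-L>\omega/4$ are counted by Step~1, and
\eqref{eq:wide} holds in all others. The larger of $\mu_i-\theta+\bg$ and
$\theta-\mu_i$ is at least $g_i$, and at least their average $\bg/2$. Since
$\omega\le g_i\vee\bg$, it follows that $d_i\ge(g_i\vee\bg)/4$. By
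\eqref{eq:count}, on $E$,
\begin{equation}\label{eq:omega}
T\lesssim\sum_i\big[H(\Delta_i+\omega)+H(g_i\vee\bg)\big]<\infty .
\end{equation}
Each of the two terms in the bracket is at most the $i$th summand
of~\eqref{eq:hp}. This completes the proof. \qed

\section{Proof of Theorem~\ref{thm:fareast}}\label{app:fareast}

\subsection{The \fareast{} algorithm}

We recall the algorithm from~\cite[Appendix~E]{MJTN}. Write $f=f_\epsilon$, and
let $\kappa\in\{1,1-\epsilon\}$ be its slope. Initially all arms are undeclared
and belong to the active set $\A$. Round $r$ starts with $v_r$ undeclared arms,
sets $\tau_r=\lceil2^{2r+3}\log(16nr^2/\delta)\rceil$, and runs two filters.

\textbf{Bad filter.} Median Elimination~\cite{EMM} uses
$M_r=\lceil cn4^r\rceil\ge n$ fresh pulls, for a universal constant $c$, to
return an arm $i_r$. With probability at least $15/16$ it succeeds, meaning that
$\Delta_{i_r}\le2^{-r}$. Arm $i_r$ and all undeclared arms are then estimated
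from $\tau_r$ fresh pulls each. An undeclared arm $i$ is declared bad if
$D_i=f(\hat\mu_{i_r})-\hat\mu_i$ is at least $2^{1-r}$ (additive), or exceeds
$(1+\kappa)2^{-r-1}$ (multiplicative). This takes $b_r=M_r+(1+v_r)\tau_r$ pulls.

\textbf{Good filter.} Another $b_r$ pulls continue a sequence of sweeps through
$\A$. After sweep $t$, each active arm has an interval $[l_i,u_i]$ around the
average of its $t$ sweep rewards, of radius
$C_t=\sqrt{4\log(2n\log_2(2t)/\delta)/t}$. Let $U=\max_{\A}u_j$ and
$L=\max_{\A}l_j$. An active arm is declared good if $l_i\ge f(U)$. It leaves $\A$
if $u_i\le f(L)$, or if it has been declared good and $u_i\le L$. (The version in
the body of~\cite{MJTN} also declares it bad when $u_i\le f(L)$. This changes
nothing below.)

Two stopping tests follow once all arms of the sweep have been processed. First,
if all arms are declared, or all active arms are declared good, the arms declared
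good are returned. Second, if $2(1+\kappa)C_t$ is less than $\gamma$ (additive)
or $\gamma L$ (multiplicative), they are returned together with $\A$. This is the
slack test of~\cite{MJTN}, rewritten using $f(U)-f(L)=2\kappa C_t$.

\subsection{Analysis}

\subsubsection*{Step 0: Correctness}

Let $E$ be the event that all sweep averages have error less than $C_t$, and all
bad filter estimates have error less than $2^{-r-1}$. By
Lemmas~\ref{lem:anytime} and~\ref{lem:line},
$\P(E^c)\le\delta/2+\sum_r(n+1)\delta/(8nr^2)<\delta$. We work on $E$.

We have $L<\mu_1$ and $f(L)\le\theta\le\mu_1<u_1$, so arm $1$ stays active.
Consequently
\begin{equation}\label{eq:sandwich}
\mu_1-2C_t<L<\mu_1<U<\mu_1+2C_t .
\end{equation}
Thus arms declared good are good, and arms that leave $\A$ without being declared
good are bad. Arms declared bad are bad, since
$D_i<\theta-\mu_i+(1+\kappa)2^{-r-1}$. So the first test returns $G_\epsilon$. If
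the second test fires, then $2(1+\kappa)C_t<\bg$, and every active arm has
$\mu_i>f(L)-2C_t>\theta-\bg$. This answer is also correct.

\subsubsection*{Step 1: The good filter}

By \eqref{eq:sandwich}, once $4C_t\le g_i$, arm $i$ has been declared good if it
is good, and has left $\A$ if it is bad. Once $4C_t\le g_i\wedge\Delta_i$, it has
left $\A$ in either case. Consider the first sweep with $4C_t\le x$, or the last
sweep if the algorithm stops earlier, and let it end in round $\rho(x)$. By
Lemma~\ref{lem:anytime}, up to the end of this sweep the good filter makes
$O(B(x))$ pulls, where
\[
B(x)=\sum_iH\big(x\vee(g_i\wedge\Delta_i)\big)
\lesssim\sum_i\big[H(\Delta_i+x)+H(g_i\vee x)\big].
\]
Since $v_r$ is nonincreasing, $b_{r+1}\lesssim b_r$. Also
$b_1\lesssim nH(\infty)$. The total cost through round $\rho(x)$ is therefore at
most
\[
2\sum_{r\le\rho(x)}b_r\lesssim b_1+\sum_{r<\rho(x)}b_r\lesssim B(x).
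\]
Take $x=\omega/2$, where $\omega=\bg\vee(\alpha\wedge\beta)$. If
$\omega=\alpha\wedge\beta$, the first test fires once $4C_t\le x$. If
$\omega=\bg$, the second does: we then have $8C_t\le\bg$, and in the
multiplicative case $\gamma L>\bg-2C_t$. This gives \eqref{eq:omega}, and hence
\eqref{eq:hp}.

\subsubsection*{Step 2: The bad filter}

For \eqref{eq:exp} we may assume $\alpha>0$. The rounds through $\rho(\alpha)$
cost $O(B(\alpha))$, which is within the bound. At the start of any later round,
all good arms have been declared. Some arm is still undeclared, because every
round completes a sweep ($b_r\ge n$) and so applies the stopping tests.

Define $R(x)$ as in Lemma~\ref{lem:geo} from the independent runs of Median
Elimination. A bad arm $i$ is declared by round $r=R(g_i)$, since in that round
$D_i>g_i-2^{1-r}\ge2^{1-r}$. As $R(g_i)\le R(\beta)$, the later rounds cost at
most
\[
2\sum_{r\le R(\beta)}M_r+4\sum_{i\notin G_\epsilon}\ \sum_{r\le R(g_i)}\tau_r .
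\]
By Lemma~\ref{lem:geo}, the expectation of this quantity is
$\lesssim n(1+\beta^{-2})+\sum_iH(g_i)$. This proves \eqref{eq:exp}. \qed

\section{Proof of the Lower Bound, Theorem~\ref{thm:lower}}\label{app:lower}

Regard the random labeling as part of the algorithm, which then treats the arms
symmetrically. Assume $\E[T]<\infty$, let $N_i$ count the pulls of arm $i$, and
let $k=|G_\epsilon|$. It suffices to bound $\E[T]$ below by each of the two terms
separately.

\subsubsection*{Step 1: The high confidence term}

We use the standard change of measure bound \cite[Lemma~1]{KCG}: if shifting
$\mu_i$ by $x$ changes the correct answer, then
$\E[N_i]\ge2x^{-2}\log(1/(2.4\delta))$. As in~\cite{MJTN}, for $i\ge2$ we move
$\mu_i$ just across $\theta$. If $i\ne k$ we may also raise it just above
$\mu_1+\alpha$, which makes arm $k$ bad. Since $g_k=\alpha$, this gives every
summand with $i\ge2$. The summand for $i=1$ is $\alpha^{-2}$. It is at most that
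of arm $k$ if $k>1$. If $k=1$, it equals $\epsilon^{-2}\le\beta^{-2}$, which is
the summand of arm~$2$.

\subsubsection*{Step 2: The moderate confidence term}

The summand for $i=1$ is $\beta^{-2}=g_{k+1}^{-2}$, which Step~1 covers. Fix
$j\ge2$ and let $\P'$ be the law obtained by lowering $\mu_1$ to $\mu_j$. Arm
$k+1$ becomes good, because $\Delta_2>\beta$. So the event $A$ that the algorithm
returns a set omitting arm $k+1$ has $\P(A^c)\le\delta$ and $\P'(A)\le\delta$.

Let $m=\lfloor1/(16\Delta_j^2)\rfloor$. Let $F_1$ (respectively $F_j$) be the
event that arm $1$ (respectively $j$) is the first of these two arms to be
selected $m+1$ times. Let $F_0$ be the event that neither ever is. The events
$F_j$ and $F_0\setminus A$ depend on arm $1$ only through its first $m$ rewards.
By Pinsker's inequality, their probabilities under $\P$ and $\P'$ differ by at
most $\sqrt m\,\Delta_j/2\le1/8$. Hence
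\[
\P'(F_0)\le\P'(A)+\P(F_0\setminus A)+\tfrac18\le\tfrac14 .
\]
Under $\P'$ the two arms are identical, so $\P'(F_j)=\P'(F_1)\ge3/8$. It follows
that $\P(F_j)\ge1/4$ and $\E[N_j]\ge(m+1)/4\ge1/(64\Delta_j^2)$. Summing over $j$
finishes the proof. \qed

\section{Technical Lemmas}

Throughout, $W_k$ is the sum of the first $k$ terms of a sequence of independent,
centered, $1$-sub-Gaussian variables. The bounds apply equally to $-W_k$. All
three lemmas are standard.

\begin{lemma}\label{lem:line}
For $w,z>0$ we have $\P(\exists k:W_k\ge wk+z)\le e^{-2wz}$. In particular,
$\P(|W_m|\ge mx)\le2e^{-mx^2/2}$ for $x>0$.
\end{lemma}

\begin{proof}
The process $\exp(2wW_k-2w^2k)$ is a nonnegative supermartingale started at $1$.
By Ville's maximal inequality, it reaches $e^{2wz}$ with probability at most
$e^{-2wz}$. For the second statement take $w=x/2$ and $z=mx/2$.
\end{proof}

\begin{lemma}\label{lem:geo}
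Suppose that trials $r=1,2,\dots$ succeed independently, each with probability at
least $1-e^{-2}$. Let $R(x)$ be the first successful trial with $2^{-r}\le x/4$.
Then
\[
\E\sum_{r\le R(x)}4^r\lesssim1+x^{-2},\qquad
\E\sum_{r\le R(x)}4^r\log(nr/\delta)\lesssim H(x).
\]
\end{lemma}

\begin{proof}
Let $r_0\ge1$ be minimal with $2^{-r_0}\le x/4$. Then $4^{r_0}\lesssim1+x^{-2}$
and $r_0\lesssim\log_2(2+1/x)$, so in each sum the term $r_0$ is within the
stated bound. Earlier terms decrease geometrically. The term $r_0+k$ is
$O((k+1)4^k)$ times the term $r_0$, and it is present with probability at most
$e^{-2k}$. Since $4<e^2$, the resulting series converges.
\end{proof}

The last lemma is needed only for \fareast.

\begin{lemma}\label{lem:anytime}
With $C_t$ as in Appendix~\ref{app:fareast},
$\P(\exists t\ge1:|W_t|\ge tC_t)\le\delta/(2n)$. For each $x>0$ there is
$t\lesssim H(x)$ with $4C_t\le x$.
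\end{lemma}

\begin{proof}
Put $\eta=\delta/(2n)\le1/8$. For $a=2^{k-1}\le t\le2a$, concavity of the square
root gives
\[
tC_t\ge2\sqrt{t\log(k/\eta)}\ge2\sqrt{\log(k/\eta)}\,
\frac{t+\sqrt2\,a}{(1+\sqrt2)\sqrt a}.
\]
The right side is a line $wt+z$ with $2wz\ge1.9\log(k/\eta)$. By
Lemma~\ref{lem:line}, the probability in question is at most
$2\sum_{k\ge1}(\eta/k)^{1.9}\le\eta$.

For the second statement, let $\ell=\log(\frac n\delta\log_2(2+1/x))$ and
$t=\lceil cH(x)\rceil$ with $c\ge1$. Then $x^2t\ge c\ell$, whereas
$tC_t^2\lesssim\ell+\log c$. So $4C_t\le x$ for a large enough universal
constant~$c$.
\end{proof}

\end{document}
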